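# Sharp Logistic Regression Approximation of an Additive ReLU Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

SATURNN is a ReLU network with $p$ neurons whose score is a sum of univariate splines. Guyomard, Barbosa and Fillatre state that, within distance $R$ of its initialization, this score lies within $R^2/(2\sqrt p)$ of the score of a logistic regression. The Taylor expansion behind that statement actually has an error of order $R^{4/3}p^{-1/6}$. We show that other coefficients, of norm at most $(1+\varepsilon)R$, reduce the uniform error to order $R^{2/3}p^{-5/6}\log p$. This rate is optimal, and we find its exact constant. It holds for radii $R=o(\sqrt p)$, and this range is also optimal. With the deterministic kernel of the network, the error is zero under the same norm constraint.

## 1. Introduction

Additive models are easy to inspect because each variable acts through its own univariate function. Guyomard et al. (2023), hereafter GBF, introduced an additive ReLU network called SATURNN. Their main result (Theorems 3.4–3.6) approximates it by a Logistic Regression (LR) on its tangent features. The stated error is $R^2/(2\sqrt p)$ for the score and for the loss, uniformly over the parameters within distance $R$ of the initialization.

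Such approximations belong to the theory of the neural tangent kernel (Jacot et al., 2018). For smooth activations, the Taylor remainder on a ball of fixed radius is $O(p^{-1/2})$ up to logarithms (Liu et al., 2020). Plenk et al. (2026) obtain that rate along regularized training paths for classification. For ReLU, one must count the neurons whose activation changes (Allen-Zhu et al., 2019; Cao & Gu, 2019). The closest uniform result we know is that of Ji et al. (2021), who obtain $R^{4/3}p^{-1/6}$ up to logarithms for fully connected shallow networks. The proof in GBF neglects activation changes, and we show that its bound fails for this reason.

All these uniform bounds take the displacement of the network parameters as the coefficients of the linear model. An approximation by an LR does not require this choice. It only requires coefficients of about the same norm. Ji et al. (2020) used transport maps to build tangent models for a given continuous target. Here the targets are all the networks in the ball, and we determine the best possible error.

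We make four contributions. First, we compute the Taylor remainder asymptotically, which shows that $p^{-1/6}$ is a real barrier for the usual coefficients. Second, as our main result, we prove that coefficients of norm at most $(1+\varepsilon)R$ achieve the rate $R^{2/3}p^{-5/6}\log p$, with an exact constant. Third, we show that without any slack in the norm the rate is $R^2/\sqrt p$, up to a logarithm when $R<\log p$. Fourth, we represent the network exactly as a Kernel Logistic Regression (KLR) with an asymptotically optimal norm.

Section 2 defines the model. Section 3 treats the LR and Section 4 the KLR. Section 5 concludes, and the appendices contain the proofs.

## 2. SATURNN Modeling

### 2.1. Network and initialization

Fix $d\ge1$ and $r>0$, and let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le r\}$, where $\|\cdot\|$ is the Euclidean norm. Draw independently weights $\beta_k\sim\mathcal N(0,1)$, biases $b_k\sim\mathcal U[-r,r]$, uniform signs $s_k\in\{-1,1\}$ and uniform selectors $\upsilon(k)\in\{1,\dots,d\}$. The initial parameter is $\theta^{(0)}=(\beta_0,\dots,\beta_p,b_1,\dots,b_p)$.

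Write $\theta=\theta^{(0)}+(u_0,u,v)$ with $u,v\in\mathbb R^p$. With $\phi(z)=z_+=\max\{z,0\}$, the score is

$$\psi(x,\theta)=\frac1{\sqrt p}\Big[\beta_0+u_0+\sum_{k=1}^p(\beta_k+u_k)\,\phi(s_kx_{\upsilon(k)}+b_k+v_k)\Big].$$

The network outputs $\sigma(\psi(x,\theta))$, where $\sigma$ is the sigmoid. It is trained over $\mathcal B(R)=\{\theta:\|\theta-\theta^{(0)}\|\le R\}$. We put $f_\theta=\psi(\cdot,\theta)-\psi(\cdot,\theta^{(0)})$.

### 2.2. Logistic regression and loss functions

The tangent features and the LR score are

$$g_0(x)=\frac1{\sqrt p}\Big(1,\ \big(\phi(s_kx_{\upsilon(k)}+b_k)\big)_k,\ \big(\beta_k\mathbb 1_{\{s_kx_{\upsilon(k)}+b_k>0\}}\big)_k\Big),$$

$$\psi^{\rm lin}(x,\eta)=\psi(x,\theta^{(0)})+g_0(x)^T\eta .$$

We keep the offset $\psi(x,\theta^{(0)})$ throughout, as the linearization theorems of GBF do. For a dataset $\{(x^{(n)},y^{(n)})\}_{n=1}^N$ in $\mathcal X\times\{0,1\}$, let $\mathcal L^{\rm SATURNN}(\theta)$ and $\mathcal L^{\rm LR}(\eta)$ be the mean cross-entropies of the two models.

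### 2.3. Approximation errors

For $\varepsilon\ge0$, define

$$E_{\rm Tay}=\sup_{\theta\in\mathcal B(R)}\ \sup_{x\in\mathcal X}\big|\psi(x,\theta)-\psi^{\rm lin}(x,\theta-\theta^{(0)})\big|,$$

$$E_\varepsilon=\sup_{\theta\in\mathcal B(R)}\ \min_{\|\eta\|\le(1+\varepsilon)R}\ \sup_{x\in\mathcal X}\big|\psi(x,\theta)-\psi^{\rm lin}(x,\eta)\big|.$$

A deterministic sequence of radii $R=R_p$ is *admissible* if $\inf_pR_p>0$ and $R_p=o(\sqrt p)$. Every fixed radius is admissible.

"With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$. Terms $o(\cdot)$ are understood in probability and are uniform in $x$ and $\theta$. Positive constants $c,C$ depend only on $d,r$ unless indicated, and may change between lines. With $\beta\sim\mathcal N(0,1)$, set

$$m=\mathbb E|\beta|^{3/2}=\frac{2^{3/4}\Gamma(5/4)}{\sqrt\pi},\qquad \nu=\frac p{4rd},\qquad \ell=\Big(\frac{R^2}{\nu}\Big)^{1/3}.$$

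Thus $R^2=\nu\ell^3$, and $\ell\to0$ for admissible radii.

## 3. Approximation with a Logistic Regression

### 3.1. Limits of the Taylor linearization

**Proposition 3.1** (Taylor remainder)**.** *For admissible $R$,*

$$E_{\rm Tay}=\Big(\tfrac34\,(r\sqrt{2\pi})^{-1/3}+o(1)\Big)\,R^{4/3}p^{-1/6}.$$

*Proof.* See Appendix B. □

The order of the upper bound is the known one (Ji et al., 2021). The lower bound shows that the inequality $E_{\rm Tay}\le R^2/(2\sqrt p)$ in Theorem 3.4 of GBF fails w.h.p. Any faster approximation must use other coefficients.

### 3.2. Displacement of the knots

Divide the neurons into $2d$ groups $\mathcal K_j=\{k:\upsilon(k)=i,\ s_k=s\}$, indexed by $j=(i,s)$. Write $z_j=sx_i$, and let $v^j$ be the restriction of $v$ to $\mathcal K_j$. The initial knot of neuron $k$ is $t_k=-b_k$. Each group has on average $\nu$ knots per unit length in $[-r,r]$.

Let $I_k$ be the open interval between $t_k$ and the new knot $t_k-v_k$. Since

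$$\phi(z-t_k+v_k)-\phi(z-t_k)=\operatorname{sgn}(v_k)\int_{-\infty}^z\mathbb 1_{I_k}(t)\,dt,$$

we have the exact identity

$$\sqrt p\,f_\theta(x)=u_0+\sum_j\sum_{k\in\mathcal K_j}u_k\phi(z_j-t_k)+\sum_j\int_{-\infty}^{z_j}F_j(t)\,dt,\tag{1}$$

where

$$F_j=\sum_{k\in\mathcal K_j}(\beta_k+u_k)\operatorname{sgn}(v_k)\mathbb 1_{I_k}.$$

The first two terms of (1) are already linear in the tangent features. We will replace the last one by staircases that jump at the initial knots. The error depends on the supremum of $F_j$, and the norm of the coefficients depends on its $L^2(\mathbb R)$ norm.

**Lemma 3.2** (Maximal slope)**.** *Let $R$ be admissible and $S=(12d^2m^2)^{1/3}$. W.h.p., for all $\theta\in\mathcal B(R)$,*

$$\sum_j\|F_j\|_\infty\le(S+o(1))\,\nu\ell,\qquad \sum_j\Big|\int_{-\infty}^{-r}F_j\Big|\le C\nu\ell^2 .$$

**Lemma 3.3** (Energy of the slope)**.** *Let $R$ be admissible and $\bar F_j=\sum_{k\in\mathcal K_j}(|\beta_k|+|u_k|)\mathbb 1_{I_k}$. W.h.p., for all $\theta\in\mathcal B(R)$ and all $j$,*

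$$\|F_j\|_2\le\sqrt\nu\,\big(\|v^j\|+o(R)\big),\qquad\|\bar F_j\|_2\le2\sqrt\nu R .$$

*Proof.* Both lemmas are proved in Appendix C. □

The leading constant one in Lemma 3.3 is what preserves the radius. The lemma is an empirical, signed and weighted analogue of the comparison between the quadratic Wasserstein distance and the $\dot H^{-1}$ norm (Peyre, 2018). In one dimension, that comparison is an equality when one of the measures is uniform (see Graham, 2020).

### 3.3. Sharp approximation of the score

**Theorem 3.4** (Optimal approximation error)**.** *For every fixed $\varepsilon>0$ and every admissible $R$,*

$$\boxed{\;E_\varepsilon=\Big(\frac d2\,(6rm^2)^{1/3}+o(1)\Big)\,\frac{R^{2/3}\log p}{p^{5/6}}\;}$$

*Proof.* See Appendix D. □

The coefficients in the upper bound are explicit and do not depend on any dataset. The error is the maximal slope $S\nu\ell/\sqrt p$ times half the longest gap between the initial knots of a coordinate. That gap has length about $\log p/(2\nu)$, by the classical law of maximal spacings (Darling, 1953). The constant does not depend on $\varepsilon$, so a larger fixed slack brings no further gain.

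Some slack is necessary, as the next theorem shows.

**Theorem 3.5** (Approximation with the same radius)**.**

*(i) W.h.p., simultaneously for all $R>0$,*

$$E_0\le C\,\frac{R(R+\log p)}{\sqrt p}.$$

*(ii) There is $c_0>0$ with the following property. If $\inf_pR_p>0$ and $R_p\le c_0\sqrt p$, then w.h.p., for all $\varepsilon\ge0$,*

$$E_\varepsilon\ge c\,\frac{R^2}{\sqrt p}-C\varepsilon R .$$

*Proof.* See Appendix E. □

For $\log p\le R\le c_0\sqrt p$, the order announced by GBF is therefore the true order of $E_0$. Part (ii) also shows that the range $R=o(\sqrt p)$ in Theorem 3.4 is optimal. If $R=a\sqrt p$ with $0<a\le c_0$ fixed, then $E_\varepsilon$ diverges for all sufficiently small $\varepsilon>0$.

| Coefficients | Order of the uniform error | Vanishes for |
|---|---|---|
| $\eta=\theta-\theta^{(0)}$ | $R^{4/3}p^{-1/6}$ | $R=o(p^{1/8})$ |
| best with norm at most $R$ | $R^2p^{-1/2}$ (for $R\ge\log p$) | $R=o(p^{1/4})$ |
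| best with norm at most $(1+\varepsilon)R$ | $R^{2/3}p^{-5/6}\log p$ | $R=o(p^{1/2})$ |

*Table 1. The three approximation rates.*

### 3.4. Comparison of the classifiers

**Corollary 3.6** (Probabilities and losses)**.** *For every $\theta\in\mathcal B(R)$ there is $\eta$ with $\|\eta\|\le(1+\varepsilon)R$ such that, for every $x\in\mathcal X$ and every dataset of any size,*

$$|\sigma(\psi(x,\theta))-\sigma(\psi^{\rm lin}(x,\eta))|\le E_\varepsilon/4,\qquad|\mathcal L^{\rm SATURNN}(\theta)-\mathcal L^{\rm LR}(\eta)|\le E_\varepsilon .$$

*Hence, for fixed $\varepsilon>0$ and admissible $R$, w.h.p. every dataset satisfies*

$$\min_{\|\eta\|\le(1+\varepsilon)R}\mathcal L^{\rm LR}(\eta)\le\min_{\theta\in\mathcal B(R)}\mathcal L^{\rm SATURNN}(\theta)+C\,\frac{R^{2/3}\log p}{p^{5/6}} .$$

*Proof.* As functions of the score, the sigmoid is $1/4$-Lipschitz and the cross-entropy is $1$-Lipschitz. Apply the definition of $E_\varepsilon$ and Theorem 3.4. □

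A convex problem thus does as well as the global optimum of the network, up to this error. The reverse approximation, of every LR by a network, cannot beat the Taylor rate.

**Proposition 3.7** (Reverse approximation)**.** *Fix $A\ge1$ and let $R$ be admissible. W.h.p. there is $\eta$ with $\|\eta\|\le R$ such that*

$$\inf_{\theta\in\mathcal B(AR)}\ \sup_{x\in\mathcal X}|\psi(x,\theta)-\psi^{\rm lin}(x,\eta)|\ge c_A\,R^{4/3}p^{-1/6}.$$

*Proof.* See Appendix F. □

## 4. Representation by a Kernel Logistic Regression

GBF also consider the deterministic kernel $\kappa(x,\tilde x)=\mathbb E[g_0(x)^Tg_0(\tilde x)]$, whose closed form is their Proposition 4.1. Related univariate kernels appear in Williams et al. (2019). We only need the integral form

$$\kappa(x,\tilde x)=\frac1p+\frac\nu p\sum_j\int_{-r}^r\Big[\phi(z_j-t)\phi(\tilde z_j-t)+\mathbb 1_{\{z_j>t\}}\mathbb 1_{\{\tilde z_j>t\}}\Big]dt.\tag{2}$$

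Let $\|\cdot\|_\kappa$ be the norm of its reproducing kernel Hilbert space on $\mathcal X$. This kernel has a continuum of knots, so the gaps responsible for the error in Theorem 3.4 disappear.

**Theorem 4.1** (Kernel norm of the network)**.** *For admissible $R$,*

$$\sup_{\theta\in\mathcal B(R)}\|f_\theta\|_\kappa=(1+o(1))R .$$

*Proof.* See Appendix G. □

**Corollary 4.2** (Exact KLR)**.** *Fix $\varepsilon>0$ and let $R$ be admissible. W.h.p., for every dataset with Gram matrix $K=(\kappa(x^{(n)},x^{(n')}))_{n,n'}$ and every $\theta\in\mathcal B(R)$, there is $\alpha\in\mathbb R^N$ with $\alpha^TK\alpha\le(1+\varepsilon)^2R^2$ and*

$$\psi(x^{(n)},\theta)=\psi(x^{(n)},\theta^{(0)})+(K\alpha)_n\quad\text{for all }n.$$

*This KLR has exactly the training loss of the network.*

*Proof.* Project $f_\theta$ orthogonally onto the span of the functions $\kappa(x^{(n)},\cdot)$, as in the representer theorem (Schölkopf et al., 2001). The projection preserves the values at the data and does not increase the norm. □

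## 5. Conclusion

For admissible radii, every SATURNN in $\mathcal B(R)$ is uniformly within $O(R^{2/3}p^{-5/6}\log p)$ of an LR of norm at most $(1+\varepsilon)R$. The rate, its constant and the range of radii are optimal. Two questions remain open. The bounds on $E_0$ differ by up to a logarithm when $R<\log p$. Also, our proofs use the fact that each neuron sees a single variable, so they do not cover fully connected networks.

## A. Probabilistic Tools

Put $B=2\sqrt{\log p}$. For intervals $I,J$, let

$$N_j(I,J)=\#\{k\in\mathcal K_j:t_k\in I,\ \beta_k\in J\},\qquad\Lambda(I,J)=\nu\,|I\cap[-r,r]|\,\mathbb P(\beta\in J).$$

**Lemma A.1.** *There are events $\Omega_p$, of probability tending to one, on which $\max_k|\beta_k|\le B$ and, for all $j,I,J$,*

$$|N_j(I,J)-\Lambda(I,J)|\le C\big(\sqrt{\Lambda(I,J)\log p}+\log p\big).$$

*In particular, $|N_j-\Lambda|\le\delta\Lambda+C\delta^{-1}\log p$ for $0<\delta\le1$.*

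*Proof.* The bound on the weights follows from the Gaussian tail. Map $(t_k,\beta_k)$ to the unit square by the two distribution functions. Bernstein's inequality and a union bound give the estimate for the $O(p^4)$ rectangles of the grid of mesh $1/p$. Every rectangle lies between two grid rectangles whose expected counts differ by $O(1)$. □

We work on $\Omega_p$ from now on.

**Lemma A.2.** *Let $f(y,\beta)$ be continuous almost everywhere, with $|f|\le C_f(1+\beta^2)$ and $f=0$ for $|y|>C_f(1+|\beta|)$. Uniformly in $j$, $t\in\mathbb R$ and $h\ge p^{-3/4}$,*

$$\frac1{\nu h}\sum_{k\in\mathcal K_j}f\Big(\frac{t_k-t}h,\beta_k\Big)=\int_{(-r-t)/h}^{(r-t)/h}\mathbb Ef(y,\beta)\,dy+o(1).$$

*Proof.* For the indicator of a bounded rectangle this follows from Lemma A.1, since $\nu h\ge cp^{1/4}$. For a fixed integer $M$, the function $f\mathbb 1_{\{|\beta|\le M\}}$ is Riemann integrable. It therefore lies between two finite combinations of such indicators whose difference has arbitrarily small integral.

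At the sample points, the rest of $f$ is bounded by a constant times

$$\sum_{M\le n\le B}(1+n)^2\,\mathbb 1_{\{|y|\le C_f(2+n),\ |\beta|>n\}}.$$

By Lemma A.1, its normalized sum is at most a constant times $\sum_{n\ge M}(1+n)^3\mathbb P(|\beta|>n)+o(1)$. The same series bounds the rest of the integral. Let $M\to\infty$. □

**Lemma A.3.** *If $V:[-r,r]\to[-1,1]$ has pointwise total variation at most one, then for all $j$ and all intervals $J$,*

$$\Bigg|\Big(\sum_{k\in\mathcal K_j,\ \beta_k\in J}V(t_k)^2\Big)^{1/2}-\Big(\nu\,\mathbb P(\beta\in J)\int_{-r}^rV^2\Big)^{1/2}\Bigg|\le C\sqrt{\log p}.$$

*Proof.* Call the two quantities under the roots $X$ and $Y$. Let $n(y)$ be the number of component intervals of $\{V^2>y\}$. Since $V^2$ has variation at most two, the one-dimensional coarea inequality gives $\int_0^1n(y)\,dy\le3$. Apply Lemma A.1 to each component, sum, and integrate in $y$. Cauchy–Schwarz gives $|X-Y|\le C(\sqrt{Y\log p}+\log p)$, which implies the claim. □

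**Poissonization.** Twice we replace the $p$ neurons by a Poisson number of neurons with mean $p$. That number equals $p$ with probability at least $c/\sqrt p$. An event that fails with probability $o(p^{-1/2})$ in the Poisson model therefore holds w.h.p. in ours.

## B. Proof of Proposition 3.1

Let $\omega=\mathbb E\beta_+^3=\sqrt{2/\pi}$ and

$$\rho_k(z)=\phi(z-t_k+v_k)-\phi(z-t_k)-v_k\mathbb 1_{\{z>t_k\}}.$$

Then $0\le\rho_k(z)\le(|v_k|-|t_k-z|)_+$. The upper bound is attained if $v_k(t_k-z)>0$, and $\rho_k(z)=0$ if $v_k(t_k-z)<0$. The Taylor remainder, multiplied by $\sqrt p$, equals

$$\sum_j\sum_{k\in\mathcal K_j}u_k\big(v_k\mathbb 1_{\{z_j>t_k\}}+\rho_k(z_j)\big)+\sum_j\sum_{k\in\mathcal K_j}\beta_k\rho_k(z_j).\tag{3}$$

Since $\phi$ is $1$-Lipschitz, the first sum is at most $R^2/2=o(\nu\ell^2)$ in absolute value.

**Upper bound.** For $a>0$ and $y_k=(t_k-z)/\ell$, maximizing over $v_k$ gives

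$$(\beta_k)_+(|v_k|-|t_k-z|)_+\le\frac{v_k^2}{2a\ell}+\ell\Big(\frac a2(\beta_k)_+^2-(\beta_k)_+|y_k|\Big)_+ .$$

The same holds for $-\beta_k$. By Lemma A.2, uniformly in $z$,

$$\sum_{k\in\mathcal K_j}(\pm\beta_k)_+(|v_k|-|t_k-z|)_+\le\frac{\|v^j\|^2}{2a\ell}+\nu\ell^2\Big(\frac{\omega a^2}4+o(1)\Big).\tag{4}$$

Summing over the groups bounds the absolute value of (3) by $\nu\ell^2\big(\frac1{2a}+\frac{d\omega a^2}2+o(1)\big)$. At $a_1=(2d\omega)^{-1/3}$ this is $\nu\ell^2\big(\frac3{4a_1}+o(1)\big)$.

**Lower bound.** Take $x=0$, $u_0=0$, $u=0$ and $a<a_1$. Set $v_k=a\ell\beta_k\operatorname{sgn}(t_k)$ if $|t_k|<a\ell\beta_k/2$, and $v_k=0$ otherwise. By Lemma A.2, $\|v\|^2=R^2(2d\omega a^3+o(1))<R^2$, and (3) equals $\nu\ell^2(\frac32d\omega a^2+o(1))$. As $a\uparrow a_1$, the coefficient tends to $3/(4a_1)$.

Substituting $\nu\ell^2=\nu^{1/3}R^{4/3}$ and dividing by $\sqrt p$ gives the stated constant. □

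## C. Proofs of Lemmas 3.2 and 3.3

**Lemma 3.2.** Fix $t$ and put $y_k=(t_k-t)/\ell$. If $t\in I_k$, then $\operatorname{sgn}v_k=\operatorname{sgn}y_k$ and $|v_k|\ge\ell|y_k|$. Hence, for $a>0$,

$$\pm\beta_k\operatorname{sgn}(v_k)\mathbb 1_{I_k}(t)\le\frac{v_k^2}{a^2\ell^2}+\Big(\pm\beta_k\operatorname{sgn}y_k-\frac{y_k^2}{a^2}\Big)_+ .$$

By Lemma A.2, the sum over $\mathcal K_j$ is at most $\|v^j\|^2/(a\ell)^2+\nu\ell(2am/3+o(1))$, uniformly in $t$.

At most $R^2/\ell^2=\nu\ell$ neurons have $|v_k|>\ell$, and at most $C\nu\ell$ have $|t_k-t|\le\ell$. So at most $C\nu\ell$ intervals contain $t$, and

$$\sum_k|u_k|\mathbb 1_{I_k}(t)\le CR\sqrt{\nu\ell}=C\nu\ell^2=o(\nu\ell).$$

It follows that $\sum_j\|F_j\|_\infty\le\nu\ell(a^{-2}+4dam/3+o(1))$. The coefficient is smallest at

$$a_*=\Big(\frac3{2dm}\Big)^{1/3},\qquad\text{where it equals }\ 2da_*m=S.\tag{5}$$

For the second claim, use $|I_k\cap(-\infty,-r)|\le(|v_k|-|t_k+r|)_+$, inequality (4) at $z=-r$, and $\sum_k|u_kv_k|\le R^2$. □

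**Lemma 3.3.** First consider a set $\mathcal S$ of knots that all move in the same direction. Suppose that every closed interval of length $y$ contains at most $Ay+D_0$ of them. By reflection we may assume $I_k=(t_k,t_k+|v_k|)$. Then

$$\begin{aligned}\Big\|\sum_{k\in\mathcal S}\mathbb 1_{I_k}\Big\|_2^2&\le2\sum_{k\in\mathcal S}\ \sum_{l\in\mathcal S:\,t_l\ge t_k}\big(|v_k|-(t_l-t_k)\big)_+\\&=2\sum_{k\in\mathcal S}\int_0^{|v_k|}\#\{l\in\mathcal S:t_k\le t_l\le t_k+y\}\,dy\\&\le A\sum_{k\in\mathcal S}v_k^2+2D_0\sum_{k\in\mathcal S}|v_k|.\end{aligned}\tag{6}$$

Now fix a group $j$ and $\delta\in(0,1)$. Let $F^\pm=\sum|\beta_k|\mathbb 1_{I_k}$, summed over the $k\in\mathcal K_j$ with $\pm\beta_kv_k>0$, and let $v^\pm$ be the restriction of $v$ to these neurons. Split each sum into classes $\beta_k\in J_n=[n\delta,(n+1)\delta)$, $n\in\mathbb Z$. At most $2B/\delta+2$ classes are occupied.

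Within a class all knots move in the same direction. By Lemma A.1, (6) applies with $A_n=(1+\delta)\nu\mathbb P(\beta\in J_n)$ and $D_0=C\delta^{-1}\log p$. With $\bar\beta_n=\sup_{J_n}|\beta|$,

$$\sum_n\bar\beta_n^2A_n\le(1+\delta)\nu\,\mathbb E(|\beta|+\delta)^2\le(1+\delta)^3\nu .$$

The triangle inequality, Cauchy–Schwarz over the classes, and $\sum_k|v_k|\le\sqrt pR$ give

$$\|F^\pm\|_2\le(1+\delta)^{3/2}\sqrt\nu\,\|v^\pm\|+C_\delta B^2(\sqrt pR\log p)^{1/2}.$$

The last term is $o(\sqrt\nu R)$ because $R$ is bounded below. Since $R=o(\sqrt p)$, we also have

$$\Big\|\sum_k|u_k|\mathbb 1_{I_k}\Big\|_2\le\sum_k|u_k||v_k|^{1/2}\le R^{3/2}p^{1/4}=o(\sqrt\nu R).$$

Up to this term, $F_j=F^+-F^-$ and $\bar F_j=F^++F^-$. Finally, $\|F^+-F^-\|_2^2\le\|F^+\|_2^2+\|F^-\|_2^2$ and $\|v^+\|^2+\|v^-\|^2\le\|v^j\|^2$. Both claims follow because $\delta$ is arbitrary. □

## D. Proof of Theorem 3.4

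The claim is equivalent to $\sqrt p\,E_\varepsilon=(S/4+o(1))\,\ell\log p$. For $w\in\mathbb R^p$, write

$$Tw(x)=\sum_j\sum_{k\in\mathcal K_j}\beta_kw_k\mathbb 1_{\{z_j>t_k\}}.$$

For the upper bound we take $\eta=(u_0,u,w)$. By (1), we need $Tw$ to approximate $\sum_j\int_{-\infty}^{z_j}F_j$. Fix $\delta\in(0,1/2)$. The constants $C$ below do not depend on $\delta$.

### D.1. Geometry of the initial knots

Fix $j=(i,s)$ and let $\bar j=(i,-s)$. We use three objects, all independent of $\theta$.

- **Cells.** Put $M=33\delta^{-10}$. Divide $[-r,r]$ into equal cells of length $h$, with $M\le\nu h\le2M$. A cell $Q$ is *good* if $\sum_{k\in\mathcal K_j,\,t_k\in Q}\beta_k^2\ge(1-\delta)\nu h$. Let $Z$ be the union of the other cells, which we call *bad*.
- **Anchors.** Locate a neuron of $\mathcal K_j$ at $t_k$ and a neuron of $\mathcal K_{\bar j}$ at $-t_k$. Its location is an *anchor* if $|\beta_k|\ge\delta$. Anchors have intensity $2\nu\chi$, where $\chi=\mathbb P(|\beta|\ge\delta)\ge1-\delta$. They cut $[-r,r]$ into gaps. Let $D(t)$ be the length of the gap containing $t$, and let $\pi(t)$ be the nearest anchor.
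- **Windows.** Tile $\mathbb R$ by windows of equal length $H\in[p^{-3/4},2p^{-3/4}]$, so that $[-r,r]$ is a union of windows.

We claim that w.h.p.

$$\max_{|t|\le r}|t-\pi(t)|\le\frac{(1+\delta)\log p}{4\nu\chi},\tag{7}$$

$$\int_{W\cap Z}(1+\nu D(t))\,dt\le2\delta^4H\quad\text{for every window }W\subset[-r,r].\tag{8}$$

A given subinterval of length $y$ contains no anchor with probability at most $e^{-2\nu\chi y}$. A union bound over a grid of mesh $1/p$ shows that w.h.p. every gap has length at most $(1+\delta)\log p/(2\nu\chi)$. Each of the two end gaps exceeds half that length with probability at most $p^{-1/2}$. This proves (7).

For (8), use the Poisson model and put

$$Y(t)=\mathbb 1_Z(t)\min\{1+\nu D(t),\log^2p\}.$$

The sum that defines a good cell has mean $\nu h$ and variance $3\nu h$, so $\mathbb P(t\in Z)\le3/(\delta^2M)$. The variable $\nu D(t)$ is stochastically dominated by a sum of two independent standard exponentials, so $\mathbb E(1+\nu D(t))^2\le11$. Cauchy–Schwarz gives $\mathbb EY(t)\le\delta^4$.

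For large $p$, $Y(t)$ depends only on the neurons located within $L=\log^2p/\nu$ of $t$. Cut $W$ into $2n$ equal blocks of length between $2L$ and $4L$, so that $n\ge cp^{1/4}/\log^2p$. The averages of $Y$ over the odd blocks are independent, and so are those over the even blocks. Hoeffding's inequality gives

$$\mathbb P\Big(\int_WY>2\delta^4H\Big)\le2\exp(-2n\delta^8/\log^4p).$$

This decays faster than any power of $p$, so we may take a union bound over the windows and return to the original model. Under (7) the truncation in $Y$ is inactive. This proves (8).

### D.2. Energy on the bad cells

Let $W^-$ and $W^+$ be the neighbors of a window $W$. An interval $I_k$ that meets $W$ either contains $W^-$ or $W^+$, or has $t_k$ in the closure $\widetilde W$ of $W^-\cup W\cup W^+$. Therefore

$$\sup_W\bar F_j\le\inf_{W^-}\bar F_j+\inf_{W^+}\bar F_j+\sum_{k\in\mathcal K_j,\ t_k\in\widetilde W}(|\beta_k|+|u_k|).$$

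The last sum has at most $C\nu H$ terms. Square, multiply by $H$, and sum over $W$. Cauchy–Schwarz and Lemma 3.3 give

$$\sum_WH\sup_W\bar F_j^2\le6\|\bar F_j\|_2^2+C\nu H^2(pB^2+R^2)\le C\nu R^2 .$$

Together with (8), this yields, for all $\theta\in\mathcal B(R)$,

$$\int_ZF_j(t)^2\,(1+\nu D(t))\,dt\le C\delta^4\nu R^2.\tag{9}$$

### D.3. Construction of the coefficients

The vector $w$ is the sum of the following contributions.

**Good cells.** For each group $j$, each good cell $Q$ and each $k\in\mathcal K_j$ with $t_k\in Q$, set

$$w_k=\beta_k\,\frac{\int_QF_j}{\sum_{l\in\mathcal K_j,\ t_l\in Q}\beta_l^2}.\tag{10}$$

The jumps $\beta_kw_k$ in $Q$ have a common sign and add up to $\int_QF_j$. The resulting staircase differs from $\int_{[-r,z_j]\setminus Z}F_j$ only through the cell containing $z_j$, hence by at most $2h\|F_j\|_\infty$.

By Cauchy–Schwarz, the squares of the coefficients in $Q$ add up to at most $\int_QF_j^2/((1-\delta)\nu)$. Different groups use different neurons. By Lemma 3.3, these contributions have total norm at most $(1-\delta)^{-1/2}(\|v\|+o(R))$.

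**Bad cells.** Fix $j$. Give the anchor $\alpha_k$ of neuron $k$ the mass $M_k=\int_{Z\cap\{\pi=\alpha_k\}}F_j$. Set $w_k=M_k/\beta_k$ if $k\in\mathcal K_j$, and $w_k=-M_k/\beta_k$ if $k\in\mathcal K_{\bar j}$. In these two cases the neuron contributes respectively

$$M_k\mathbb 1_{\{\alpha_k<z_j\}}\qquad\text{and}\qquad M_k\mathbb 1_{\{\alpha_k\le z_j\}}-M_k .$$

The total contribution is $\int_ZF_j(t)\mathbb 1_{\{\pi(t)\prec z_j\}}dt-\zeta_j$, where $\prec$ means $<$ or $\le$ according to the anchor. The constant $\zeta_j$ satisfies $|\zeta_j|\le\int_Z|F_j|\le C\delta^2\sqrt\nu R$ by (9).

Since $\pi$ is nondecreasing, the indicators of $\{\pi(t)\prec z_j\}$ and $\{t<z_j\}$ differ on an interval with endpoint $z_j$. For $t$ in that interval, $z_j$ lies between $t$ and $\pi(t)$. The integral above therefore differs from $\int_{[-r,z_j]\cap Z}F_j$ by at most $\|F_j\|_\infty\max_t|t-\pi(t)|$.

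Each set $\{\pi=\alpha_k\}$ meets at most two gaps, so $M_k^2\le2\int_{Z\cap\{\pi=\alpha_k\}}F_j^2D$. By (9) and $|\beta_k|\ge\delta$, this contribution has norm at most $C\delta R$.

**The constant.** It remains to represent

$$\zeta=\sum_j\Big(\zeta_j+\int_{-\infty}^{-r}F_j\Big).$$

Lemma 3.2 and $\nu\ell^2=\sqrt{\nu\ell}\,R$ give $|\zeta|\le C\delta^2\sqrt\nu R$ for large $p$. We use the identity

$$\zeta=\int_{-r}^{x_1}\frac\zeta{2r}\,dt+\int_{-r}^{-x_1}\frac\zeta{2r}\,dt.\tag{11}$$

Apply rule (10) to the constant function $\zeta/(2r)$ in the groups $(1,\pm1)$, now with equal cells of length $h'$, where $C_1\log p\le\nu h'\le2C_1\log p$. For $C_1$ large, Lemma A.1 puts at least $\nu h'/10$ neurons with $\beta_k\ge1$ in each such cell. This contribution has norm at most $C|\zeta|/\sqrt\nu\le C\delta^2R$. Its error is at most $C|\zeta|h'\le C\ell^{3/2}\log p=o(\ell\log p)$.

**Conclusion of the upper bound.** Adding the contributions gives $\|\eta\|\le(1+C\delta)R$. By (7) and Lemma 3.2,

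$$\sqrt p\,\sup_x|\psi(x,\theta)-\psi^{\rm lin}(x,\eta)|\le(S+o(1))\nu\ell\Big(\frac{4M}\nu+\frac{(1+\delta)\log p}{4\nu\chi}\Big)+o(\ell\log p).$$

For large $p$, the right side is at most $(1+C\delta)(S/4)\,\ell\log p$. Since $\delta$ can be arbitrarily small, the upper bound follows.

### D.4. Lower bound

Put $\Delta=(1-\delta)\log p/(2\nu)$. The interval $[-r/(2\sqrt d),r/(2\sqrt d)]$ contains at least $cp/\log p$ disjoint closed intervals of length $\Delta$. Fix a coordinate $i$. In the Poisson model, each of these intervals contains no point $s_kt_k$ with $\upsilon(k)=i$ with probability $p^{-1+\delta}$, independently of the others. The probability that none is empty is at most $\exp(-cp^\delta/\log p)$.

W.h.p., every coordinate therefore has an empty interval $[x_i^-,x_i^+]$ of length $\Delta$. The points $x^-$ and $x^+$ belong to $\mathcal X$, and every neuron has the same activation state at both. For $\|\eta\|\le(1+\varepsilon)R$ we get

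$$\sqrt p\,\big|(g_0(x^+)-g_0(x^-))^T\eta\big|\le\Delta\sqrt p\,(1+\varepsilon)R=o(\Delta\nu\ell).\tag{12}$$

We now make the network steep on these intervals. For $j=(i,s)$, let $\bar t_j$ be the center of $s[x_i^-,x_i^+]$, and put $y_k=(t_k-\bar t_j)/\ell$ for $k\in\mathcal K_j$. Fix $a<a_*$, with $a_*$ as in (5). Select the neurons with $s\beta_k\operatorname{sgn}y_k>y_k^2/a^2$, and give them the displacement

$$v_k=\ell y_k+\operatorname{sgn}(y_k)\,\Delta/2 .$$

Leave all other parameters unchanged. Lemma A.2 is uniform in the center, so it gives

$$\sum_{\rm selected}\ell^2y_k^2=R^2\Big(\frac{2da^3m}3+o(1)\Big),\qquad\sum_{\rm selected}|\beta_k|=\nu\ell\,(2dam+o(1)).$$

Since $2da^3m/3<1$ and $\Delta\sqrt p\to0$, we have $\theta\in\mathcal B(R)$ for large $p$. Every selected knot crosses the whole empty interval of its group. By (1),

$$\sqrt p\,\big(f_\theta(x^+)-f_\theta(x^-)\big)=\Delta\sum_{\rm selected}|\beta_k|=\Delta\nu\ell\,(2dam+o(1)).$$

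Compare this with (12). For every allowed $\eta$, the error at $x^-$ or at $x^+$, multiplied by $\sqrt p$, is at least

$$\tfrac12\Delta\nu\ell\,(2dam-o(1))=\tfrac14(1-\delta)(2dam-o(1))\,\ell\log p .$$

Let $a\uparrow a_*$ and $\delta\downarrow0$, and use (5). □

## E. Proof of Theorem 3.5

### E.1. Upper bound

We use duality and the Hopf–Lax formula, a standard route to transport inequalities (Bobkov et al., 2001).

**Duality.** Take $\eta=(u_0,u,w)$ with $\|w\|\le\|v\|$, and assume $v\ne0$, the other case being trivial. Removing $u_k$ from the definition of $F_j$ changes (1) by at most $R^2/2$. It remains to approximate by $Tw$ the function

$$\Phi(x)=\sum_j\sum_{k\in\mathcal K_j}\beta_k\big[\phi(z_j-t_k+v_k)-\phi(z_j-t_k)\big].$$

The ball of vectors $w$ is compact, so it suffices to do this on each finite set $\mathcal X_0\subset\mathcal X$ with a bound independent of $\mathcal X_0$. The minimax theorem gives

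$$\min_{\|w\|\le\|v\|}\max_{\mathcal X_0}|\Phi-Tw|=\max_\mu\Big[\int\Phi\,d\mu-\|v\|\,\Gamma_\mu\Big].\tag{13}$$

Here $\mu$ ranges over the signed measures on $\mathcal X_0$ of total variation at most one. With $G_j(t)=\mu\{x:z_j>t\}$,

$$\Gamma_\mu^2=\sum_j\sum_{k\in\mathcal K_j}\beta_k^2G_j(t_k)^2,\qquad\int\Phi\,d\mu=\sum_j\sum_{k\in\mathcal K_j}\beta_k\int_{t_k-v_k}^{t_k}G_j .$$

Each $G_j$ is a step function with supremum norm and variation at most one. It vanishes on $[r,\infty)$ and equals $\bar\mu=\mu(\mathcal X_0)$ on $(-\infty,-r)$. Put $\xi^2=\sum_j\int_{-r}^rG_j^2$. Since $G_j(t)+G_{\bar j}(-t)=\bar\mu$ almost everywhere, $\bar\mu^2\le C\xi^2$.

**The linear model.** We have

$$\beta_k^2=\sum_\pm\int_0^B\!\!\int_0^B\mathbb 1_{\{\pm\beta_k>\max(\gamma,\gamma')\}}\,d\gamma\,d\gamma'.$$

Apply Lemma A.3 to $G_j$ for each $(j,\pm,\gamma,\gamma')$, and then Minkowski's inequality in these variables. Since $\mathbb E\min(\beta^2,B^2)\ge1-C/p$, we obtain

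$$\Gamma_\mu\ge\sqrt\nu\,\xi-C\log p.\tag{14}$$

**The network.** For $G=\pm G_j$ and $h>0$, define

$$q(t,h)=\max_{y\in\mathbb R}\Big[h\int_{t-y}^tG-\frac{y^2}2\Big],$$

and let $hV(t,h)$ be the largest maximizer. Every maximizer has $|y|\le h$, so $|V|\le1$.

We use the following classical facts (Evans, 2010, §3.4; Dafermos, 2016, Chapter 6). By the Lax–Oleinik formula, $V$ is the entropy solution of Burgers' equation $\partial_hV+V\partial_tV=0$ with initial value $G$, and $t\mapsto t-hV(t,h)$ is nondecreasing. The total variation of an entropy solution does not increase with time. For bounded, compactly supported initial values, neither does its $L^2$ norm.

The monotonicity places every value of $V(\cdot,h)$ between its one-sided limits, so its pointwise variation is at most one. Setting $G$ to zero to the left of $-r-h$ does not change $V(\cdot,h)$ on $[-r,r]$. Hence

$$\int_{-r}^rV(t,h)^2dt\le\int_{-r}^rG^2+h\bar\mu^2.\tag{15}$$

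The function $q(t,h)/h$ is convex in $1/h$ and tends to zero as $h\downarrow0$. By the envelope theorem, its derivative in $h$ is $V(t,h)^2/2$ almost everywhere. For $\tau>0$ it follows that

$$q(t,\tau|\beta_k|)=\frac{\tau^2}2\int_0^B\!\!\int_0^B\mathbb 1_{\{|\beta_k|>\max(\gamma,\gamma')\}}V(t,\tau\gamma)^2\,d\gamma\,d\gamma'.$$

For $k\in\mathcal K_j$, let $q_k$ be this quantity at $t=t_k$, with $G=\operatorname{sgn}(\beta_k)G_j$. Apply Lemma A.3 to $V(\cdot,\tau\gamma)$, then Minkowski's inequality as before, and then (15). With $A=\sqrt\nu\,\xi+C\log p$, this gives

$$\sum_kq_k\le\frac{\tau^2}2\Big(\sqrt\nu\,\xi\sqrt{1+C\tau}+C\log p\Big)^2\le\frac{\tau^2A^2}2(1+C\tau).$$

By the definition of $q$, we have $\tau\int\Phi\,d\mu\le\|v\|^2/2+\sum_kq_k$. The choice $\tau=\|v\|/A$ gives

$$\int\Phi\,d\mu\le\|v\|A+C\|v\|^2.$$

By (14), the quantity (13) is at most $C\|v\|(\|v\|+\log p)$. Only the event $\Omega_p$ was used, so the bound holds for all $R$ simultaneously. □

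### E.2. Lower bound

Let $\alpha=1/(32d)$ and $n_0=\alpha^{-2}$. Let $\mu$ be the probability measure with mass $\alpha$ at $(-r,0,\dots,0)$ and mass $(1-\alpha)/n_0$ at each point

$$\frac{nr}{(n_0+1)\sqrt d}\,(1,\dots,1),\qquad n=1,\dots,n_0 .$$

The law $\mu_j$ of $z_j$ has $n_0+1$ distinct atoms, whose squared masses add up to at most $2\alpha^2$. Define $G_j$ as above, and put $\bar g=\int g_0\,d\mu$. By the law of large numbers, $\|\bar g\|$ tends in probability to a positive constant.

Choose $\theta-\theta^{(0)}=R\bar g/\|\bar g\|$ and put $\tau=R/(\sqrt p\|\bar g\|)$. W.h.p., $p^{-3/4}\le\tau\le Cc_0$. For $k\in\mathcal K_j$,

$$u_k=\tau\bar\phi_k,\qquad v_k=\tau\beta_kG_j(t_k),\qquad\text{where }\ \bar\phi_k=\int\phi(z-t_k)\,d\mu_j(z)\in[0,2r].$$

Every allowed $\eta$ satisfies $\bar g^T\eta\le(1+\varepsilon)R\|\bar g\|$. Hence $E_\varepsilon\ge X/\sqrt p-C\varepsilon R$, where $X$ is the integral of (3) against $\mu$. We show that $X\ge cR^2$.

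As $u_k\rho_k\ge0$, the first sum in (3) contributes at least $\tau^2\sum_j\sum_{k\in\mathcal K_j}\beta_k\bar\phi_kG_j(t_k)^2$. The $p$ summands are independent and centered, with bounded variance, so this quantity is $o(\nu\tau^2)$.

For the second sum, fix an atom $z$ of $\mu_j$ and let $G_\pm=G_j(z\pm)$. Let $\Delta_0>0$ be the smallest distance between distinct points of $\operatorname{supp}\mu_j\cup\{\pm r\}$, over all $j$. Put $y_k=(t_k-z)/\tau$. If $0<|t_k-z|<\Delta_0$, then $\beta_k\rho_k(z)=\tau f(y_k,\beta_k)$, where

$$f(y,\beta)=\sum_\pm\beta\,(|\beta|G_\pm-|y|)_+\mathbb 1_{\{\pm y>0,\ \pm\beta>0\}}.$$

If $|t_k-z|\ge\Delta_0$, both sides are bounded in absolute value by $\tau\beta_k^2\mathbb 1_{\{|y_k|\le|\beta_k|,\ |\beta_k|\ge\Delta_0/(Cc_0)\}}$. Lemma A.2 with $h=\tau$ now gives

$$\sum_{k\in\mathcal K_j}\beta_k\rho_k(z)=\frac{\omega\nu\tau^2}2\Big[G_+^2\mathbb 1_{\{z<r\}}-G_-^2\mathbb 1_{\{z>-r\}}\Big]+\nu\tau^2\,(e+o(1)).$$

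Here $|e|\le C\,\mathbb E\big[|\beta|^3\mathbb 1_{\{|\beta|\ge\Delta_0/(Cc_0)\}}\big]$, which tends to zero with $c_0$.

For $z>-r$ the bracket is at least $-2\mu_j(\{z\})$, because $G_--G_+=\mu_j(\{z\})$ and $G_j(r+)=0$. The atom $z=-r$ occurs only in the group $(1,1)$, where the bracket equals $(1-\alpha)^2$. The sum of all brackets, weighted by the masses, is therefore at least

$$\alpha(1-\alpha)^2-8d\alpha^2\ge\alpha/2 .$$

For $c_0$ small enough, $X\ge c\nu\tau^2\ge cR^2$ w.h.p. □

## F. Proof of Proposition 3.7

Fix $a>0$ and let $x'=(a\ell,0,\dots,0)$. Let $w$ have norm $R$, be a positive multiple of $(\beta_k)$ on the neurons of the group $(1,1)$ with $t_k\in[0,a\ell)$, and vanish elsewhere. Take $\eta=(0,0,w)$. By Lemma A.2,

$$Tw(x')-Tw(0)=R\sqrt{a\nu\ell}\,(1+o(1))=\nu\ell^2(\sqrt a+o(1)).$$

For $\theta\in\mathcal B(AR)$, identity (1) and Lemma 3.2 at radius $AR$ give

$$\sqrt p\,|f_\theta(x')-f_\theta(0)|\le a\ell\Big(\sqrt p\,AR+\sum_j\|F_j\|_\infty\Big)\le\nu\ell^2\big(aSA^{2/3}+o(1)\big).$$

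Choose $a$ so that $aSA^{2/3}\le\sqrt a/2$. The error at $0$ or at $x'$ is then at least $(\sqrt a/4-o(1))\,\nu\ell^2/\sqrt p$, which has the stated order. □

## G. Proof of Theorem 4.1

By the feature representation (2), a function given by

$$\sqrt p\,f(x)=u_0+\sum_j\int_{-r}^r\big[U_j(t)\phi(z_j-t)+V_j(t)\mathbb 1_{\{z_j>t\}}\big]dt$$

satisfies

$$\|f\|_\kappa^2\le u_0^2+\nu^{-1}\sum_j\big(\|U_j\|_2^2+\|V_j\|_2^2\big).\tag{16}$$

**Upper bound.** Use the windows of Appendix D.1. By Lemma A.1, each window in $[-r,r]$ contains $(1+o(1))\nu H$ knots of each group. On a window $W$, set $U_j=H^{-1}\sum_{k\in\mathcal K_j,\,t_k\in W}u_k$. Cauchy–Schwarz gives $\sum_j\|U_j\|_2^2\le(1+o(1))\nu\|u\|^2$. Moreover,

$$\sum_{k\in\mathcal K_j}u_k\phi(z-t_k)=\int_{-r}^rU_j(t)\phi(z-t)\,dt+\int_{-r}^z\tilde F_j,$$

where $\tilde F_j(t)=\sum_{k\in\mathcal K_j,\,t_k<t}u_k-\int_{-r}^tU_j$. On $W$ we have $|\tilde F_j|\le\sum_{k\in\mathcal K_j,\,t_k\in W}|u_k|$. Hence $\|\tilde F_j\|_2^2\le C\nu H^2R^2=o(\nu R^2)$.

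Let $\zeta=\sum_j\int_{-\infty}^{-r}F_j$, which is $o(\sqrt\nu R)$ by Lemma 3.2. For $j=(i,s)$, define on $[-r,r]$

$$V_j=F_j+\tilde F_j+\frac\zeta{2r}\mathbb 1_{\{i=1\}}.$$

By (1) and (11), these functions represent $f_\theta$ exactly. Lemma 3.3 and (16) give $\|f_\theta\|_\kappa\le\|\theta-\theta^{(0)}\|+o(R)$.

**Lower bound.** Take $\theta-\theta^{(0)}=Rg_0(0)/\|g_0(0)\|$. Proposition 3.1 gives $E_{\rm Tay}=o(R)$, so $f_\theta(0)=R\|g_0(0)\|+o(R)$. By the law of large numbers, $\|g_0(0)\|^2/\kappa(0,0)\to1$ in probability. Since $|f_\theta(0)|\le\|f_\theta\|_\kappa\sqrt{\kappa(0,0)}$ and $\kappa(0,0)\ge1/2$, we obtain $\|f_\theta\|_\kappa\ge(1-o(1))R$. □
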